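\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}
\newcommand{\ce}[1]{\lceil #1 \rceil}

\begin{document}

\title{\bf Coverage Probability of Random Intervals for Permutation Sums of Bounded Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the hypergeometric distribution is the exact worst case among the sums $S=\sum_i w_i x_{\pi(i)}$, where $w$ and $x$ are arbitrary vectors with entries in $[0,1]$ and $\pi$ is a uniform random permutation. The probability that $S$ lies strictly between two integers is at least the smallest of four hypergeometric probabilities, obtained by rounding the totals of $w$ and $x$ up or down. This holds whenever the interval extends slightly beyond the hypergeometric mode on both sides, in a range which cannot be enlarged by one integer. It also holds whenever the lower bound is at least $0.9$. Consequently, the minimum coverage probability of a monotone hypergeometric interval of level at least $90\%$, taken over all bounded populations, is attained at a finite set of zero-one populations. The theory also extends exact binomial intervals to weighted sums of bounded variables, and Fisher's exact test to linear permutation statistics with bounded scores.
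\end{abstract}

\section{Hypergeometric Random Intervals for Bounded Populations}\label{secH}

Let a population consist of $N$ units with values $x_1,\dots,x_N\in[0,1]$ and unknown total $T=\sum_i x_i$. Let $S$ be the sum of the values of $n$ units drawn at random without replacement. If $M$ of the values are $1$ and the others are $0$, then $S$ is a hypergeometric variable, which we denote by $K$. We write $\Pr\{\,\cdot\mid n,M\}$ for its distribution, so that
\[
\Pr\{K=j\mid n,M\}=\binom{M}{j}\binom{N-M}{n-j}\Big/\binom{N}{n}.
\]

Let $L$ and $U$ be non-decreasing integer-valued functions on $\{0,\dots,n\}$, and let $0\le a\le b\le N$ be integers. Chen \cite[Theorem 14]{Chen} proved that the minimum of $\Pr\{L(K)<M<U(K)\mid n,M\}$ over the integers $M\in[a,b]$ is attained at the set
\begin{equation}\label{setI}
\mathscr I=\{a,b\}\cup\{L(j)\in(a,b):0\le j\le n\}\cup\{U(j)\in(a,b):0\le j\le n\}.
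\end{equation}
This settles the worst case when an attribute is sampled. In surveys and audits, however, the sampled quantity is often a score or an amount of which only the range is known. The parameter is then the whole vector $x\in[0,1]^N$. We apply the same interval to such data by rounding $S$ down in the lower limit and up in the upper limit. It turns out that the much larger parameter space contains no worse case.

\begin{theorem}\label{thmH}
Let $c=\min_{M\in\mathscr I}\Pr\{L(K)<M<U(K)\mid n,M\}$, and suppose that $c\ge0.9$. Then the minimum of
\[
\Pr\{L(\fl S)<T<U(\ce S)\}
\]
over all populations $x\in[0,1]^N$ with $T\in[a,b]$ equals $c$. It is attained at a zero-one population whose total belongs to $\mathscr I$.
\end{theorem}

The proof is in Appendix \ref{appD}. The total $T$ need not be an integer, and the interval need not have equal tails. Thus the theorem covers monotone intervals that are optimized for length, such as those studied in \cite{BLW}.

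It also covers the sample size problem of \cite{ChenF}. Suppose that $\delta\le0.1$ and that $\Pr\{|K/n-M/N|<\varepsilon\mid n,M\}\ge1-\delta$ for all $M$. Taking $L(j)=\fl{N(j/n-\varepsilon)}$ and $U(j)=\ce{N(j/n+\varepsilon)}$, we obtain
\[
\Pr\left\{\left|\frac Sn-\frac TN\right|<\varepsilon+\frac1n+\frac1N\right\}\ge1-\delta
\qquad\text{for every }x\in[0,1]^N .
\]
Guarantees of this kind are usually derived from the exponential inequalities of Hoeffding \cite{Hoeffding}, Serfling \cite{Serfling}, and Bardenet and Maillard \cite{BM}, which are conservative even for zero-one populations. Theorem \ref{thmH} gives the worst-case coverage exactly. It concerns intervals that depend on $S$ alone. Intervals that use the whole sample, as in \cite{BM,SR}, can be shorter when the population has small variance.

\section{Binomial Random Intervals for Weighted Sums}\label{secB}

Let $X_1,\dots,X_r$ be i.i.d.\ variables with values in $[0,1]$ and mean $\theta$. Let $w_1,\dots,w_r\in[0,1]$ be weights whose sum is an integer $n$, and put $S=\sum_i w_iX_i$. Let $B$ be a binomial variable with parameters $n$ and $\theta$. In this section $L$ and $U$ are non-decreasing real functions on $\{0,\dots,n\}$, the interval $[a,b]$ lies in $(0,1)$, and $\mathscr I$ is again given by (\ref{setI}). By \cite[Theorem 1]{Chen}, the minimum of $\Pr\{L(B)<\theta<U(B)\mid\theta\}$ over $\theta\in[a,b]$ is attained at $\mathscr I$. The same finite computation gives the minimum over all distributions and all weights.

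\begin{theorem}\label{thmB}
Let $c=\min_{\theta\in\mathscr I}\Pr\{L(B)<\theta<U(B)\mid\theta\}$, and suppose that $c>0.9$. Then the minimum of $\Pr\{L(\fl S)<\theta<U(\ce S)\}$ over all $r$, all weights in $[0,1]$ with sum $n$, and all distributions on $[0,1]$ with mean $\theta\in[a,b]$, equals $c$.
\end{theorem}

This is also proved in Appendix \ref{appD}. Hence the sum of the weights is a rigorous effective sample size for exact binomial intervals.

For a numerical illustration, take unit weights. The exact binomial sample size for margin $0.01$ and confidence $95\%$ is $9651$ \cite{ChenB}. By Theorem \ref{thmB}, these $9651$ observations estimate the mean of any distribution on $[0,1]$ within $0.01+1/9651$ at the same confidence. Hoeffding's inequality requires more than $18000$ observations for that margin. A different extension of the Clopper--Pearson interval to independent bounded variables, which uses the whole sample, is Gaffke's interval. Its validity was proved by Vlassis and Thomas \cite{VT}.

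\section{Tail Probabilities of Permutation Sums}\label{secT}

Let $w,x\in[0,1]^N$, let $\pi$ be a uniform random permutation of $\{1,\dots,N\}$, and put
\begin{equation}\label{defS}
S=\sum_{i=1}^N w_i\,x_{\pi(i)},\qquad W=\sum_{i=1}^N w_i,\qquad T=\sum_{i=1}^N x_i .
\end{equation}
We call $S$ a \emph{permutation sum}. When $w$ consists of $n$ ones and $N-n$ zeros, $S$ is the sample sum of Section \ref{secH}. The sums of Section \ref{secB} are limits of permutation sums. After an affine change of the scores, every simple linear rank statistic and every permutation correlation coefficient has this form. Define
\[
\mu(W,T)=\frac{(W+1)(T+1)}{N+2}.
\]
For integers $n,M\in[0,N]$, the smallest mode of $K$ is $\ce{\mu(n,M)}-1$, and
\begin{equation}\label{mumean}
\mu(n,M)-\frac{nM}{N}=\frac{n(N-M)+M(N-n)+N}{N(N+2)}\in(0,1).
\end{equation}

\begin{theorem}\label{thmT}
Let $n,M\in[0,N]$, $k$ and $l$ be integers.

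\textup{(i)} Suppose that $k\ge\mu(n,M)+1$ or that $\Pr\{K\ge k\mid n,M\}\le0.1$. Then the maximum of $\Pr\{S\ge k\}$ over all $w,x\in[0,1]^N$ with $W\le n$ and $T\le M$ equals $\Pr\{K\ge k\mid n,M\}$.

\textup{(ii)} Suppose that $l\le\mu(n,M)-2$ or that $\Pr\{K\le l\mid n,M\}\le0.1$. Then the maximum of $\Pr\{S\le l\}$ over all $w,x\in[0,1]^N$ with $W\ge n$ and $T\ge M$ equals $\Pr\{K\le l\mid n,M\}$.
\end{theorem}

Appendix \ref{appB} contains the proof. By (\ref{mumean}), the theorem covers every integer threshold at distance at least $2$ from the mean $nM/N$, however large the variance is. In terms of testing, the permutation $p$-value of an observed value $s$ is at most the $p$-value $\Pr\{K\ge\fl s\mid\ce W,\ce T\}$ of Fisher's exact test, whenever the latter is at most $0.1$.

The closest earlier result is the convex ordering of Kemperman \cite{Kemperman}, extended by Greene and Wellner \cite[Theorem 4]{GW}. It states that, for sampling without replacement, zero-one populations are extremal for expectations of increasing convex functions. A convex ordering compares tail probabilities only up to a factor, like the factor $e$ in Bentkus' comparison of bounded sums with binomial variables \cite{Bentkus}. For general weights, exponential bounds were obtained by Goldstein and I\c{s}lak \cite{GI}, Barber \cite{Barber}, and Lee and Kim \cite{LK}. The last of these also reduces its problem to the hypergeometric distribution, at the level of moment generating functions. Theorem \ref{thmT} compares the probabilities themselves, with factor $1$.

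\section{Fundamental Theorem of Permutation Sums}\label{secF}

When the totals are not integers, Theorem \ref{thmT} bounds the two tails of $S$ by tails of two different hypergeometric distributions. The sum of these bounds is too large to give Theorem \ref{thmH}. Our main result treats the two tails together.

\begin{theorem}\label{thmF}
Let $S$, $W$ and $T$ be given by \textup{(\ref{defS})}, with arbitrary $w,x\in[0,1]^N$. Let $l<k$ be integers, and let
\[
C=\min\Big\{\Pr\{l<K<k\mid n,M\}:\ n\in\{\fl W,\ce W\},\ M\in\{\fl T,\ce T\}\Big\}.
\]
Then
\begin{equation}\label{main}
\Pr\{l<S<k\}\ge C
\end{equation}
under either of the following conditions:
\[
\textup{(I)}\quad l+2\le\mu(W,T)\le k-1;\qquad\qquad \textup{(II)}\quad C\ge0.9 .
\]
\end{theorem}

Condition (I) is treated in Appendix \ref{appA}, and everything else is deduced from that case. Condition (II) is treated in Appendix \ref{appC}.

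The probability in (\ref{main}) is a discontinuous function of $w$ and $x$, and we do not minimize it directly. We append a one and a zero to each vector. This gives a permutation sum $Z$ of size $N+2$ with mean $\mu(W,T)$. For a piecewise linear function $\varphi$, we then prove
\[
1-\Pr\{l<S<k\}\ \le\ \frac{\operatorname{Cov}(Z,\varphi(Z))}{\operatorname{Var}(Z)}\ \le\ 1-C .
\]
Both inequalities are equalities for zero-one vectors. The first is a rearrangement inequality, and the second follows from a variational argument.

The ratio in the middle is a tail probability of the zero bias transform of $Z$. This transform is due to Goldstein and Reinert \cite{GR}, and Lemma \ref{lemId} below is the standard identity behind its construction for permutation sums \cite{Goldstein}. The variation used in Lemma \ref{lemMax} raises one score to $1$ and reduces the others in proportion. Steps of this kind occur in the splitting method of Deville and Till\'e \cite{DT} for constructing sampling designs.

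\section{Coverage Probability near the Mode}\label{secS}

Inequality (\ref{main}) is false without some condition. Let $n\ge4$ and $N=n^2-3$, and let $w$ consist of $n$ ones and $N-n$ zeros. Let $n-3$ entries of $x$ be $1$, and let the other $n(n-1)$ entries be $1/(n-1)$. Then
\[
T=2n-3,\qquad \mu(n,T)=\frac{(n+1)(2n-2)}{n^2-1}=2 .
\]
We have $S<2$ exactly when no unit of value $1$ is sampled. As $n\to\infty$, the number of sampled units of value $1$ tends to a Poisson variable of mean $1$, while $K$ tends to a Poisson variable of mean $2$. Therefore
\[
\lim_{n\to\infty}\Pr\{-1<S<2\}=e^{-1}<3e^{-2}=\lim_{n\to\infty}\Pr\{-1<K<2\mid n,2n-3\}.
\]
So $k-1$ cannot be replaced by $k$ in condition (I). Passing from $x$ to $1-x$ shows that $l+2$ cannot be replaced by $l+1$. The example also shows that condition (II) needs some lower bound on $C$. We do not claim that $0.9$ is the smallest possible one.

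\appendix

\section{Proof of Theorem \ref{thmF} under Condition (I)}\label{appA}

Put $\nu=N+2$, $\mu=\mu(W,T)$, $g=l+1$ and $p=1-C$. Condition (I) reads
\begin{equation}\label{cond}
g+1\le\mu\le k-1 .
\end{equation}
With $z_+=\max(z,0)$, define
\[
\varphi(z)=(z-k)_+-(g-z)_+,\qquad \psi(z)=\varphi(z)-pz .
\]
For $v,y\in\mathbb R^\nu$ and a uniform random permutation $\sigma$ of $\{1,\dots,\nu\}$, put
\[
Z=\sum_{i=1}^\nu v_i\,y_{\sigma(i)},\qquad G(v,y)=\E[(Z-\E Z)\,\psi(Z)].
\]
We call the indices of $v$ \emph{rows} and those of $y$ \emph{columns}. Note that $G(v,y)=G(y,v)$. The averages of the coordinates of $v$ and $y$ are denoted by $\bar v$ and $\bar y$. Let
\[
\mathscr D=\Big\{(v,y)\in[0,1]^\nu\times[0,1]^\nu:\ \sum_i v_i=W+1,\ \sum_a y_a=T+1\Big\}.
\]
On $\mathscr D$ we have $\E Z=\mu$. The first three lemmas reduce the theorem to the inequality $G\le0$ on $\mathscr D$.

\begin{lemma}\label{lemId}
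For all $v,y\in\mathbb R^\nu$,
\begin{align*}
\nu^2(\nu-1)\,G(v,y)=\sum_{i\ne j,\ a\ne b}(v_i-v_j)_+(y_a-y_b)_+
\Big(&\E[\psi(Z)\mid\sigma(i)=a,\sigma(j)=b]\\[-6pt]
&-\E[\psi(Z)\mid\sigma(i)=b,\sigma(j)=a]\Big).
\end{align*}
\end{lemma}

\begin{proof}
Expanding the products gives
\[
\nu(Z-\E Z)=\sum_{i<j}(v_i-v_j)(y_{\sigma(i)}-y_{\sigma(j)})=\sum_{i\ne j}(v_i-v_j)_+(y_{\sigma(i)}-y_{\sigma(j)}).
\]
Multiply by $\psi(Z)$ and condition on $(\sigma(i),\sigma(j))$, each value of which has probability $1/(\nu(\nu-1))$.
\end{proof}

\begin{lemma}\label{lemRe}
Let $Z=\sum_i v_iy_{\sigma(i)}$ be a permutation sum of any size, let $z$ be real, and put $h(i,b)=\Pr\{Z\ge z\mid\sigma(i)=b\}$. Let $r$ be a row at which $v$ is largest, and let $s$ be a column at which $y$ is smallest. If $\alpha_i\ge0$ is a non-decreasing function of $v_i$, then for every column $b$,
\[
\sum_i\alpha_i\,h(i,b)\ \ge\ h(r,s)\sum_i\alpha_i .
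\]
\end{lemma}

\begin{proof}
The sum $\sum_i\alpha_i[h(i,b)-h(i,s)]$ is a positive multiple of
\[
\E\big[(\alpha_{\sigma^{-1}(b)}-\alpha_{\sigma^{-1}(s)})\,\ind\{Z\ge z\}\big].
\]
If the difference in parentheses is negative, then $v_{\sigma^{-1}(b)}<v_{\sigma^{-1}(s)}$. Interchanging the rows assigned to $b$ and $s$ then reverses the sign of this difference and does not decrease $Z$. Pairing the permutations in this way, we see that the expectation is non-negative.

It remains to show that $h(i,s)\ge h(r,s)$. Interchanging $\sigma(r)$ and $\sigma(i)$ maps $\{\sigma(r)=s\}$ bijectively onto $\{\sigma(i)=s\}$, and it changes $Z$ by $(v_r-v_i)(y_{\sigma(i)}-y_s)\ge0$.
\end{proof}

\begin{lemma}\label{lemLink}
Let $v=(w_1,\dots,w_N,1,0)$ and $y=(x_1,\dots,x_N,1,0)$. If $G(v,y)\le0$, then \textup{(\ref{main})} holds.
\end{lemma}

\begin{proof}
Let $\omega_{ijab}=(v_i-v_j)_+^2(y_a-y_b)_+^2$, and let $\Omega>0$ be the sum of these numbers. For $d\ge0$,
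\[
\psi(z+d)-\psi(z)\ge d\,\big(\ind\{z\ge k\}+\ind\{z+d\le g\}-p\big).
\]
If $\sigma(i)=b$ and $\sigma(j)=a$, then interchanging these two values adds $d=(v_i-v_j)(y_a-y_b)$ to $Z$. Hence Lemma \ref{lemId} and the assumption give
\begin{equation}\label{link1}
\sum\omega_{ijab}\Big(\Pr\{Z\ge k\mid\sigma(i)=b,\sigma(j)=a\}+\Pr\{Z\le g\mid\sigma(i)=a,\sigma(j)=b\}\Big)\le p\,\Omega .
\end{equation}
We claim that, for every real $z$,
\begin{equation}\label{link2}
\sum\omega_{ijab}\Pr\{Z\ge z\mid\sigma(i)=b,\sigma(j)=a\}\ \ge\ \Omega\Pr\{S\ge z\}.
\end{equation}
Let $r=N+1$ and $s=N+2$, so that $v_r=y_r=1$ and $v_s=y_s=0$. Put $A_j=\sum_i(v_i-v_j)_+^2$ and $B_a=\sum_b(y_a-y_b)_+^2$. Since $A_r=B_s=0$, only terms with $j\ne r$ and $a\ne s$ contribute.

Fix such $j$ and $a$, and condition on $\sigma(j)=a$. Then $Z$ is a constant plus a permutation sum over the remaining rows and columns. Apply Lemma \ref{lemRe} to this sum, with $\alpha_i=(v_i-v_j)_+^2$, for each $b\ne a$. It follows that the left side of (\ref{link2}) is at least
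\[
\sum_{j\ne r}\sum_{a\ne s}A_jB_a\Pr\{Z\ge z\mid\sigma(r)=s,\sigma(j)=a\}.
\]
Now condition on $\sigma(r)=s$, and apply Lemma \ref{lemRe} with rows and columns interchanged. This is allowed because $B_a$ is a non-decreasing function of $y_a$. The last sum is therefore at least $\Omega\Pr\{Z\ge z\mid\sigma(r)=s,\sigma(s)=r\}$. Under this conditioning $Z$ has the distribution of $S$, which proves (\ref{link2}).

Replacing $x$ by $1-x$ replaces $y$ by $1-y$, up to the order of the last two columns. It turns $S$ into $W-S$ and $Z$ into $W+1-Z$. With $z=W-l$, inequality (\ref{link2}) then becomes
\[
\sum\omega_{ijab}\Pr\{Z\le g\mid\sigma(i)=a,\sigma(j)=b\}\ \ge\ \Omega\Pr\{S\le l\}.
\]
Substituting this and (\ref{link2}), with $z=k$, into (\ref{link1}) gives $\Pr\{S\ge k\}+\Pr\{S\le l\}\le p$.
\end{proof}

For $y\in[0,1]^\nu$, put
\[
F=\{a:0<y_a<1\},\qquad m=\sum_{a\in F}y_a,\qquad m'=\sum_{a\in F}(1-y_a).
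\]
We say that $y$ is \emph{nearly binary} if $m<1$ or $m'<1$.

\begin{lemma}\label{lemNear}
If $(v,y)\in\mathscr D$ and both vectors are nearly binary, then $G(v,y)\le0$.
\end{lemma}

\begin{proof}
We define a random zero-one vector $Y$ with mean $y$. If $m<1$, start from the indicator of $\{a:y_a=1\}$ and switch on at most one coordinate, choosing $a\in F$ with probability $y_a$. Otherwise $m'<1$. In that case start from the indicator of $\{a:y_a>0\}$ and switch off at most one coordinate, choosing $a\in F$ with probability $1-y_a$.

The number $|Y|$ of ones in $Y$ is $M+1$, where $M\in\{\fl T,\ce T\}$. Put $y^M=\E[Y\ind\{|Y|=M+1\}]$. In the first construction, the coordinates of $y^M$ are $(1-m)\ind\{y_a=1\}$ or $\min(y_a,m)$, according to the value of $M$. In the second, they are $(1-m')\ind\{y_a>0\}$ or $(y_a-1+m')_+$. Each of these is a non-decreasing function of $y_a$, so Chebyshev's sum inequality gives
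\begin{equation}\label{cheb}
\sum_a(y_a-\bar y)\,y^M_a\ge0 .
\end{equation}
Define $V$ and $v^n$ from $v$ in the same way, with $V$, $Y$ and $\sigma$ independent.

Let $Z'=\sum_iV_iY_{\sigma(i)}$, so that $\E[Z'\mid\sigma]=Z$. Each of the two switches changes the sum by at most $1$, in a fixed direction. Thus, given $\sigma$, the variable $Z'$ takes its values in a set $\{j-1,j,j+1\}$ of consecutive integers. If $j\notin\{g,k\}$, then $\psi$ is linear on $[j-1,j+1]$. If $j=k$, then $\psi$ is convex there, and $Z\ge k-1\ge\mu$. If $j=g$, then $\psi$ is concave there, and $Z\le g+1\le\mu$. Jensen's inequality, applied conditionally on $\sigma$, therefore gives
\begin{equation}\label{jensen}
G(v,y)\le\E[(Z-\mu)\psi(Z')].
\end{equation}

Now fix $V$ and $Y$, with $|V|=n+1$ and $|Y|=M+1$. By symmetry, $\E[\psi(Z')\ind\{\sigma(i)=a\}]$ has the form $c_0+c_1V_i+c_2Y_a+c_3V_iY_a$, where the coefficients depend only on $n$ and $M$. Since $Z-\E Z=\sum_{i,a}(v_i-\bar v)(y_a-\bar y)\ind\{\sigma(i)=a\}$, we get
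\begin{equation}\label{bil}
\E[(Z-\E Z)\psi(Z')\mid V,Y]=c_3(n,M)\sum_i(v_i-\bar v)V_i\ \sum_a(y_a-\bar y)Y_a .
\end{equation}
This identity holds for all real vectors $v$ and $y$. To find the sign of $c_3$, take $(v,y)=(V,Y)$. Neither vector is constant, so both sums on the right are positive. By Lemma \ref{lemId}, the left side is a positive multiple of
\[
\E[\psi(K+1)-\psi(K)\mid n,M]=1-\Pr\{l<K<k\mid n,M\}-p\le0 .
\]
Hence $c_3(n,M)\le0$. Returning to the given $v$ and $y$, we average (\ref{bil}) over $V$ and $Y$. By (\ref{jensen}), (\ref{cheb}) and the analogue of (\ref{cheb}) for $v$,
\[
G(v,y)\le\sum_{n,M}c_3(n,M)\sum_i(v_i-\bar v)v_i^n\ \sum_a(y_a-\bar y)y_a^M\le0 .\qedhere
\]
\end{proof}

We next study how $G$ changes when $y$ varies and $v$ is fixed. Put $\xi_a=v_{\sigma^{-1}(a)}$. The variables $\xi_1,\dots,\xi_\nu$ are exchangeable, lie in $[0,1]$ and have sum $W+1$. Moreover,
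\begin{equation}\label{Geta}
Z=\sum_ay_a\xi_a,\qquad G(v,y)=\sum_a(y_a-\bar y)\,\eta_a,\qquad\text{where }\ \eta_a=\E[\xi_a\psi(Z)].
\end{equation}
Define
\begin{gather*}
\chi(z)=\ind\{z>k\}+\ind\{z<g\},\qquad f(z)=(z-\mu)\psi(z),\qquad f_1(z)=\psi(z)+(z-\mu)(\chi(z)-p),\\
J(z,d)=\ind\{z\le k\}(z+d-k)_++\ind\{z\ge g\}(g-z-d)_+ .
\end{gather*}
The next three lemmas use (\ref{cond}), but they do not use that $g$ and $k$ are integers.

\begin{lemma}\label{lemTaylor}
For all real $z$ and all $d\in[-1,1]$,
\[
f(z+d)-f(z)\ \ge\ f_1(z)\,d-(p-\chi(z))\,d^2+J(z,d).
\]
\end{lemma}

\begin{proof}
We have $f(z)=(z-\mu)(z-k)_++(\mu-z)(g-z)_+-pz(z-\mu)$, and the inequality splits into three corresponding parts. For the last term it is an identity. For the first term it reads
\[
(z+d-\mu)(z+d-k)_+\ \ge\
\begin{cases}
(z+d-k)_+&\text{if }z\le k,\\
(z+d-\mu)(z+d-k)&\text{if }z>k.
\end{cases}
\]
The first case holds because $k-\mu\ge1$. The second holds because $z+d>k-1\ge\mu$. The middle term is handled in the same way, using $\mu-g\ge1$.
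\end{proof}

\begin{lemma}\label{lemJump}
Let $a\ne b$ be columns with $y_b=1$. Let $u\in\mathbb R^\nu$ satisfy $y_a+u_a=1$ and $u_b=0$, and put $D=\sum_ju_j\xi_j$. Then
\[
\E J(Z,D)\ \ge\ \eta_b-\eta_a+\E\big[(p-\chi(Z))(\xi_a-\xi_b)D\big].
\]
\end{lemma}

\begin{proof}
Let $\zeta=\xi_a-\xi_b$. Interchanging $\xi_a$ and $\xi_b$ preserves the joint distribution. It changes the sign of $\zeta$, and it turns $Z$ into $\widetilde Z=Z+(1-y_a)\zeta$. It leaves $Z+D$ unchanged, because $y+u$ has the same value at $a$ and at $b$. Since $\zeta_+\le1$, and since $\widetilde Z\ge Z$ when $\zeta>0$,
\begin{align*}
\ind\{Z\le k\}(Z+D-k)_+&\ge\zeta_+\ind\{Z\le k<\widetilde Z\}(Z+D-k)\\
&=\zeta_+\big(\ind\{\widetilde Z>k\}-\ind\{Z>k\}\big)(Z+D-k).
\end{align*}
Take expectations, and apply the interchange to the term containing $\widetilde Z$. As $(-\zeta)_+-\zeta_+=-\zeta$, we obtain
\[
\E[\ind\{Z\le k\}(Z+D-k)_+]\ge-\E[\zeta\,\ind\{Z>k\}(Z+D-k)].
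\]
This argument used only exchangeability and $|\zeta|\le1$. Applying it to $-\xi$, with $-g$ in place of $k$, gives
\[
\E[\ind\{Z\ge g\}(g-Z-D)_+]\ge-\E[\zeta\,\ind\{Z<g\}(Z+D-g)].
\]
The sum of these inequalities is $\E J(Z,D)\ge-\E[\zeta(\varphi(Z)+\chi(Z)D)]$. The interchange also shows that $\E[\zeta(Z+D)]=0$. Adding $p$ times this expectation to the right side gives the lemma.
\end{proof}

\begin{lemma}\label{lemMax}
Suppose that $(v,y)$ maximizes $G$ on $\mathscr D$ and that $y$ is not nearly binary. Then $G(v,y)\le0$.
\end{lemma}

\begin{proof}
By assumption, $m\ge1$ and $m'\ge1$. Call $u\in\mathbb R^\nu$ a \emph{direction} if it vanishes outside $F$ and has sum $0$. Write $D_u=\sum_au_a\xi_a$ and $Q(u)=\E[(p-\chi(Z))D_u^2]$. If $y+u\in[0,1]^\nu$ and $|D_u|\le1$, then maximality and Lemma \ref{lemTaylor} give
\[
0\ge\E[f_1(Z)D_u]-Q(u)+\E J(Z,D_u).
\]
This applies to all sufficiently small multiples, of either sign, of any direction. Since $J\ge0$, every direction satisfies
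\begin{equation}\label{local}
\E[f_1(Z)D_u]=0,\qquad Q(u)\ge0 .
\end{equation}
Consequently,
\begin{equation}\label{global}
\E J(Z,D_u)\le Q(u)\qquad\text{if }y+u\in[0,1]^\nu\text{ and }|D_u|\le1 .
\end{equation}

\emph{Step 1: on $F$, the number $\eta_a$ is a non-increasing function of $y_a$.} The function
\[
\gamma(z)=f_1(z)-2\psi(z)=(k-\mu)\ind\{z>k\}-(\mu-g)\ind\{z<g\}+p\mu
\]
is non-decreasing. Let $a,b\in F$ with $y_a\ge y_b$. If $\xi_a<\xi_b$, then interchanging $\xi_a$ and $\xi_b$ does not decrease $Z$. Hence $\E[(\xi_a-\xi_b)\gamma(Z)]\ge0$. On the other hand, $\E[(\xi_a-\xi_b)f_1(Z)]=0$ by (\ref{local}). It follows that $\eta_a\le\eta_b$.

\emph{Step 2: if $y_b=1$, then $\eta_b\le\eta_F$, where $\eta_F=|F|^{-1}\sum_{a\in F}\eta_a$.} Let $e_j$ denote the unit vectors. For $a\in F$, put
\[
t_a=\frac{m(1-y_a)}{m-y_a},\qquad u^a=e_a-\frac1m\sum_{j\in F}y_je_j,\qquad \Xi=\frac1m\sum_{j\in F}y_j\xi_j .
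\]
Then $u^a$ is a direction, and $D_{u^a}=\xi_a-\Xi\in[-1,1]$. Since $m\ge1$, we have $0<t_a\le1$, and $t_a$ is a non-increasing function of $y_a$. Adding $t_au^a$ to $y$ raises the coordinate $a$ to $1$ and multiplies the other coordinates in $F$ by $1-t_a/m\ge0$. So Lemma \ref{lemJump}, (\ref{global}) and (\ref{local}) give
\[
\eta_b-\eta_a+t_a\E\big[(p-\chi(Z))(\xi_a-\xi_b)(\xi_a-\Xi)\big]\le t_a^2Q(u^a)\le t_a\E\big[(p-\chi(Z))(\xi_a-\Xi)^2\big].
\]
Rearranging, we obtain
\[
\frac{\eta_b-\eta_a}{t_a}\le\E\big[(p-\chi(Z))(\xi_b-\Xi)(\xi_a-\Xi)\big].
\]
Multiply by $y_a$ and sum over $a\in F$. The right side vanishes, because $\sum_{a\in F}y_a(\xi_a-\Xi)=0$. Thus $\eta_b$ is at most the average of the $\eta_a$, $a\in F$, with weights $y_a/t_a$. These weights increase with $y_a$. By Step 1 and Chebyshev's sum inequality, this weighted average is at most $\eta_F$.

\emph{Step 3: conclusion.} Step 1 and Chebyshev's sum inequality also give $\sum_{a\in F}y_a(\eta_a-\eta_F)\le0$. Together with Step 2, this yields
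\begin{equation}\label{up}
\sum_{a=1}^\nu y_a(\eta_a-\eta_F)\le0 .
\end{equation}
Now replace $y$ by $1-y$ and $T$ by $N-T$, and replace $(g,\mu,k)$ by $(W+1-k,\,W+1-\mu,\,W+1-g)$, keeping $v$ and $p$. Condition (\ref{cond}) is preserved. The variable $Z$ becomes $W+1-Z$, and $\psi(Z)$ becomes $-\psi(Z)-p(W+1)$. So $G$ is unchanged, and the new pair is again a maximizer. Each difference $\eta_a-\eta_F$ changes sign, and $m$ is replaced by $m'\ge1$. Therefore (\ref{up}) applies to the new pair, and it gives
\begin{equation}\label{down}
\sum_{a=1}^\nu(1-y_a)(\eta_a-\eta_F)\ge0 .
\end{equation}
By (\ref{Geta}), (\ref{up}) and (\ref{down}),
\[
G(v,y)=(1-\bar y)\sum_ay_a(\eta_a-\eta_F)-\bar y\sum_a(1-y_a)(\eta_a-\eta_F)\le0 .\qedhere
\]
\end{proof}

We can now finish the proof. The function $G$ is continuous, so it attains its maximum on the compact set $\mathscr D$ at some pair $(v,y)$. If both vectors are nearly binary, the maximum is at most $0$ by Lemma \ref{lemNear}. If one of them is not, the same conclusion follows from Lemma \ref{lemMax} and the symmetry between rows and columns. Hence $G\le0$ on $\mathscr D$, and Lemma \ref{lemLink} proves (\ref{main}) under condition (I). \qed

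\section{Proof of Theorem \ref{thmT}}\label{appB}

We first identify the tails of probability at most $0.1$ that condition (I) does not cover. Two classical facts are used. A hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{VM}. Such a sum $K$ satisfies $\Pr\{K\ge j\}\ge1/2$ for every integer $j\le\E K$ \cite{JS}.

\begin{lemma}\label{lemTenth}
If $\max(0,n+M-N)+2\le k<\min(n,M)$ and $k<\mu(n,M)+1$, then $\Pr\{K\ge k\mid n,M\}>0.1$.
\end{lemma}

\begin{proof}
Put $a=k-1$, $b=n-k+2$, $c=M-k+2$ and $d=N-n-M+k-1$. The assumptions say that $a,d\ge1$, that $b,c\ge3$, and that $ad<bc$. With $P_j=\Pr\{K=j\mid n,M\}$, we have $P_{k-2}/P_{k-1}=ad/(bc)<1$. Define
\[
\alpha=\frac{P_k}{P_{k-1}}=\frac{(b-1)(c-1)}{(a+1)(d+1)},\qquad
\beta=\frac{P_{k-3}}{P_{k-2}}=\frac{(a-1)(d-1)}{(b+1)(c+1)}<1 .
\]

Suppose first that $\alpha\ge1/2$. By (\ref{mumean}), $k-2\le\E K$. Hence
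\[
\tfrac12\le P_{k-2}+P_{k-1}+\Pr\{K\ge k\}<5\Pr\{K\ge k\}.
\]

Suppose now that $\alpha<1/2$. The ratio $P_{j-1}/P_j$ increases with $j$ on the support, so
\[
\Pr\{K<k\}\le P_{k-1}+\frac{P_{k-2}}{1-\beta}<\frac{P_k}{\alpha}\Big(1+\frac1{1-\beta}\Big).
\]
It therefore suffices to prove that
\begin{equation}\label{nine}
9\alpha\ge1+\frac1{1-\beta}.
\end{equation}
Since $\alpha$ and $\beta$ are symmetric in $a$ and $d$, we may assume that $a\le d$. From $ad<bc$ we get
\[
\frac\beta\alpha\le\frac{1-a^{-2}}{(1-b^{-2})(1-c^{-2})}.
\]

Case (i): $a=1$. Then $\beta=0$ and $d+1\le bc$, so $\alpha\ge\frac12\cdot\frac49$. This gives (\ref{nine}).

Case (ii): $a=2$. Then $2(d+1)\le bc+1\le\frac{10}9bc$, so $\alpha\ge\frac4{15}$. Also $\beta\le\frac34\cdot\frac{81}{64}\,\alpha\le\alpha$. The concave function $9t-1-(1-t)^{-1}$ is positive at $t=\frac4{15}$ and at $t=\frac12$, which gives (\ref{nine}).

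Case (iii): $a\ge3$. Then $\max(b,c)\ge4$. Hence $\alpha\ge\frac{(b-1)(c-1)}{bc}\cdot\frac{ad}{(a+1)(d+1)}\ge\frac9{32}$ and $\beta\le\frac65\alpha$. The concave function $9t-1-(1-\frac65t)^{-1}$ is positive at $t=\frac9{32}$ and at $t=\frac12$, which gives (\ref{nine}).
\end{proof}

\begin{lemma}\label{lemCases}
If $\Pr\{K\ge k\mid n,M\}\le0.1$, then at least one of the following holds:

\textup{(a)} $k\ge\mu(n,M)+1$;

\textup{(b)} $k\ge\min(n,M)$;

\textup{(c)} $k=1$, both $n$ and $M$ are at least $2$, and $9nM\le N$;

\textup{(d)} $k=n+M-N+1$, both $N-n$ and $N-M$ are at least $2$, and $9(N-n)(N-M)\le N$.
\end{lemma}

\begin{proof}
Suppose that (a) and (b) fail. Lemma \ref{lemTenth} gives $k\le\max(0,n+M-N)+1$. Equality must hold, since otherwise the probability is $1$. If $k=1$, then $0.9\le\Pr\{K=0\}\le e^{-nM/N}$. Thus $nM/N\le\ln(10/9)<1/9$, and (c) holds. Otherwise we apply the same estimate to $K+N-n-M$, which is hypergeometric with parameters $N-n$ and $N-M$. This gives (d).
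\end{proof}

From now on we write
\[
n_0=\fl W,\qquad n_1=\ce W,\qquad M_0=\fl T,\qquad M_1=\ce T .
\]
We also use the complementary permutation sum
\begin{equation}\label{comp}
S^\circ=\sum_i(1-w_i)(1-x_{\pi(i)})=S+N-W-T\ \ge\ 0 .
\end{equation}

\begin{lemma}\label{lemEnds}
If $k\ge\min(n_1,M_1)$, then $\Pr\{S\ge k\}\le\Pr\{K\ge k\mid n_0,M_0\}$. If $l\le\max(0,n_0+M_0-N)$, then $\Pr\{S\le l\}\le\Pr\{K\le l\mid n_1,M_1\}$.
\end{lemma}

\begin{proof}
For the first statement, we may assume by symmetry that $k\ge n_1$. Since $S\le W$, the event $\{S\ge k\}$ is empty unless $k=W=n_0$. In that case it requires $x_{\pi(i)}=1$ for every $i$ with $w_i>0$. There are at least $n_0$ such indices, and at most $M_0$ entries of $x$ equal $1$. The bound follows.

For the second statement, the case $l<0$ is trivial. The event $\{S=0\}$ requires that $\pi$ map the support of $w$ outside the support of $x$. These supports have at least $n_1$ and $M_1$ elements, which settles the case $l=0$. Finally, let $l\le n_0+M_0-N$. By (\ref{comp}), the event $\{S\le l\}$ is empty unless $W$ and $T$ are integers and $l=W+T-N$. It is then the event $\{S^\circ=0\}$, to which the case $l=0$ applies.
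\end{proof}

For zero-one weights, the next lemma also follows from Frankl's theorem on the Erd\H{o}s matching conjecture \cite{Frankl}. We give a direct proof for general weights.

\begin{lemma}\label{lemOne}
If $W=n$ and $T=M$ are positive integers and $3nM\le N-1$, then $\Pr\{S\ge1\}\le\Pr\{K\ge1\mid n,M\}$.
\end{lemma}

\begin{proof}
Put $s_i=w_ix_{\pi(i)}$ and
\[
\Pi=\prod_i(1-s_i),\qquad\Delta=\sum_js_j(1-s_j),\qquad\Gamma=\sum_{i\ne j}s_is_j(1-s_j).
\]
If $S\ge1$, then $1-s_i\le\sum_{j\ne i}s_j$, and so $\Pi\le\sum_{j\ne i}s_j(1-s_j)$ for every $i$. Multiplying by $s_i$ and summing, we get $\Pi\le S\,\Pi\le\Gamma$. Thus $\Pi\,\ind\{S\ge1\}\le\Gamma$.

Next, $1-\Pi\ge\sum_js_j\prod_{i\ne j}(1-s_i)\ge S(1-S)$. Also, for every $j$,
\[
(1-S)_+\ge1-s_j-\sum_{i\ne j}\min(1-s_j,s_i)\ge1-s_j-\sum_{i\ne j}s_i\big[(1-s_i)+(1-s_j)\big],
\]
where we used $\min(h,s)\le s(1-s+h)$ for $h,s\in[0,1]$. It follows that
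\[
(1-\Pi)\ind\{S<1\}\ge\sum_js_j(1-S)_+\ge\Delta-2\Gamma .
\]
Combining the two estimates gives $\ind\{S<1\}-\Pi\ge\Delta-3\Gamma$. Since $\E[\sum_{i\ne j}s_i\mid\pi(j)]\le nM/(N-1)\le1/3$, we have $3\,\E\Gamma\le\E\Delta$. Hence $\Pr\{S<1\}\ge\E\Pi$.

Let $V_i$ and $Y_a$ be Bernoulli variables with means $w_i$ and $x_a$, independent of each other and of $\pi$. Then
\[
\E\Pi=\Pr\Big\{\sum_iV_iY_{\pi(i)}=0\Big\}=\E\,H\Big(\sum_iV_i,\sum_aY_a\Big),\qquad H(n',M')=\binom{N-M'}{n'}\Big/\binom N{n'} .
\]
The function $H$ is symmetric, and it is convex in each argument on $\{0,\dots,N\}$. Two applications of Jensen's inequality give $\E\Pi\ge H(n,M)=\Pr\{K=0\mid n,M\}$.
\end{proof}

We turn to the theorem itself. Zero-one vectors attain the stated values, so only the upper bounds need proof. For part (i), we may increase the entries of $w$ and $x$ until $W=n$ and $T=M$. Under either assumption of part (i), one of the alternatives of Lemma \ref{lemCases} holds. In case (a), apply Theorem \ref{thmF} under condition (I), with $l=-2$. In case (b), apply Lemma \ref{lemEnds}. In cases (c) and (d), apply Lemma \ref{lemOne} to $S$ and to $S^\circ$ respectively.

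For part (ii), decrease the entries until $W=n$ and $T=M$. The permutation sum of $w$ and $1-x$ is $n-S$, and $\mu(n,N-M)=n+1-\mu(n,M)$. So part (i), with threshold $n-l$, gives the result. \qed

\section{Proof of Theorem \ref{thmF} under Condition (II)}\label{appC}

Since $C\ge0.9$, Theorem \ref{thmT} gives
\[
\Pr\{S\ge k\}\le\Pr\{K\ge k\mid n_1,M_1\},\qquad\Pr\{S\le l\}\le\Pr\{K\le l\mid n_0,M_0\}.
\]
Consequently (\ref{main}) holds as soon as one of the inequalities
\begin{equation}\label{either}
\Pr\{S\ge k\}\le\Pr\{K\ge k\mid n_0,M_0\},\qquad\Pr\{S\le l\}\le\Pr\{K\le l\mid n_1,M_1\}
\end{equation}
is true. In particular, it holds if one of the two tails of $S$ is empty.

First apply Lemma \ref{lemCases} with parameters $(n_1,M_1)$ and threshold $k$.

Case (b). Lemma \ref{lemEnds} gives the first inequality of (\ref{either}).

Case (c). Here $k=1$. Since $C>0$, we have $l<0$, and the lower tail of $S$ is empty.

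Case (d). Under the parameters $(n_0,M_0)$, the non-negative integer $K-(n_0+M_0-N)$ has mean $(N-n_0)(N-M_0)/N\le\frac94\cdot\frac19$. So it vanishes with probability at least $3/4$. Since $C\ge0.9$, this forces $l<n_0+M_0-N$. By (\ref{comp}), the lower tail of $S$ is empty.

We may therefore assume case (a), that is, $k\ge\mu(n_1,M_1)+1$.

Next apply Lemma \ref{lemCases} with parameters $(n_0,N-M_0)$ and threshold $n_0-l$. Its assumption is the inequality $\Pr\{K\le l\mid n_0,M_0\}\le0.1$, which holds.

Case (b). Here $l\le\max(0,n_0+M_0-N)$, and Lemma \ref{lemEnds} gives the second inequality of (\ref{either}).

Case (c). Under the parameters $(n_1,M_0)$, the non-negative integer $n_1-K$ has mean $n_1(N-M_0)/N\le\frac32\cdot\frac19$. As before, this forces $k>n_1\ge S$, and the upper tail of $S$ is empty.

Case (d). Under the parameters $(n_0,M_1)$, the non-negative integer $M_1-K$ has mean $M_1(N-n_0)/N\le\frac32\cdot\frac19$. This forces $k>M_1\ge S$, and the upper tail of $S$ is empty.

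We may again assume case (a), which now reads $l+2\le\mu(n_0,M_0)$. Since $\mu(n_0,M_0)\le\mu(W,T)\le\mu(n_1,M_1)$, condition (I) holds, and (\ref{main}) follows from Appendix \ref{appA}. \qed

\section{Proofs of Theorems \ref{thmH} and \ref{thmB}}\label{appD}

For Theorem \ref{thmH}, fix a population with $T\in[a,b]$. Define
\begin{equation}\label{kl}
k=\min\{j:L(j)\ge T\},\qquad l=\max\{j:U(j)\le T\},
\end{equation}
with $k=n+1$ or $l=-1$ if the corresponding set is empty. By monotonicity,
\[
\{L(\fl S)<T<U(\ce S)\}=\{\fl S<k,\ \ce S>l\}=\{l<S<k\}.
\]
Let $M\in\{\fl T,\ce T\}$, so that $M\in[a,b]$. Since $L$ and $U$ are integer-valued, $L(K)<M<U(K)$ implies $L(K)<T<U(K)$, and hence $l<K<k$. By the theorem of Chen quoted in Section \ref{secH}, we obtain $\Pr\{l<K<k\mid n,M\}\ge c\ge0.9$. Apply Theorem \ref{thmF} with $w$ consisting of $n$ ones and $N-n$ zeros. It gives $\Pr\{l<S<k\}\ge c$. Equality holds for the zero-one population whose total is a minimizing element of $\mathscr I$. \qed

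\medskip

For Theorem \ref{thmB}, fix the weights and a distribution with mean $\theta\in[a,b]$. Define $k$ and $l$ by (\ref{kl}), with $\theta$ in place of $T$. The coverage event is again $\{l<S<k\}$. By the theorem of Chen quoted in Section \ref{secB}, the number $c_\theta=\Pr\{l<B<k\mid\theta\}$ satisfies $c_\theta\ge c>0.9$.

Extend $X_1,\dots,X_r$ to an infinite i.i.d.\ sequence. For $N\ge r$, extend the weights by zeros, and let $\pi$ be an independent uniform permutation of $\{1,\dots,N\}$. Then $S$ has the distribution of $\sum_{i\le N}w_iX_{\pi(i)}$. Let $C_N$ be the number $C$ of Theorem \ref{thmF} for the totals $W=n$ and $T=X_1+\dots+X_N$. Applying that theorem conditionally on $X_1,\dots,X_N$, we get
\[
\Pr\{l<S<k\}\ge\E\big[C_N\ind\{C_N\ge0.9\}\big].
\]
By the strong law of large numbers, $T/N\to\theta$ almost surely. The hypergeometric probabilities then converge to binomial probabilities, so $C_N\to c_\theta$ almost surely. Bounded convergence gives $\Pr\{l<S<k\}\ge c_\theta\ge c$. Equality holds for $n$ unit weights and Bernoulli variables whose mean is a minimizing element of $\mathscr I$. \qed

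\begin{thebibliography}{99}

\bibitem{Barber} R. F. Barber, ``Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables,'' \emph{Electron. Commun. Probab.}, vol. 29, pp. 1--13, 2024.

\bibitem{BM} R. Bardenet and O.-A. Maillard, ``Concentration inequalities for sampling without replacement,'' \emph{Bernoulli}, vol. 21, pp. 1361--1385, 2015.

\bibitem{BLW} J. Bartroff, G. Lorden and L. Wang, ``Optimal and fast confidence intervals for hypergeometric successes,'' arXiv:2109.05624, 2021.

\bibitem{Bentkus} V. Bentkus, ``On Hoeffding's inequalities,'' \emph{Ann. Probab.}, vol. 32, pp. 1650--1673, 2004.

\bibitem{Chen} X. Chen, ``Coverage probability of random intervals,'' arXiv:0707.2814, 2007.

\bibitem{ChenB} X. Chen, ``Exact computation of minimum sample size for estimation of binomial parameters,'' arXiv:0707.2113, 2007.

\bibitem{ChenF} X. Chen, ``Exact computation of minimum sample size for estimating proportion of finite population,'' arXiv:0707.2115, 2007.

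\bibitem{DT} J.-C. Deville and Y. Till\'e, ``Unequal probability sampling without replacement through a splitting method,'' \emph{Biometrika}, vol. 85, pp. 89--101, 1998.

\bibitem{Frankl} P. Frankl, ``Improved bounds for Erd\H{o}s' Matching Conjecture,'' \emph{J. Combin. Theory Ser. A}, vol. 120, pp. 1068--1072, 2013.

\bibitem{Goldstein} L. Goldstein, ``Berry--Esseen bounds for combinatorial central limit theorems and pattern occurrences, using zero and size biasing,'' \emph{J. Appl. Probab.}, vol. 42, pp. 661--683, 2005.

\bibitem{GI} L. Goldstein and \"U. I\c{s}lak, ``Concentration inequalities via zero bias couplings,'' \emph{Statist. Probab. Lett.}, vol. 86, pp. 17--23, 2014.

\bibitem{GR} L. Goldstein and G. Reinert, ``Stein's method and the zero bias transformation with application to simple random sampling,'' \emph{Ann. Appl. Probab.}, vol. 7, pp. 935--952, 1997.

\bibitem{GW} E. Greene and J. A. Wellner, ``Exponential bounds for the hypergeometric distribution,'' \emph{Bernoulli}, vol. 23, pp. 1911--1950, 2017.

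\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

\bibitem{JS} K. Jogdeo and S. M. Samuels, ``Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation,'' \emph{Ann. Math. Statist.}, vol. 39, pp. 1191--1195, 1968.

\bibitem{Kemperman} J. H. B. Kemperman, ``Moment problems for sampling without replacement, I--III,'' \emph{Indag. Math.}, vol. 35, pp. 149--188, 1973.

\bibitem{LK} S. Lee and I. Kim, ``A sharper Hoeffding bound for weighted sums of exchangeable random variables,'' arXiv:2608.04900, 2026.

\bibitem{Serfling} R. J. Serfling, ``Probability inequalities for the sum in sampling without replacement,'' \emph{Ann. Statist.}, vol. 2, pp. 39--48, 1974.

\bibitem{SR} S. Shekhar and A. Ramdas, ``Tighter confidence intervals under without replacement sampling via empirical rate functions,'' arXiv:2603.14423, 2026.

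\bibitem{VM} V. A. Vatutin and V. G. Mikhailov, ``Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles,'' \emph{Theory Probab. Appl.}, vol. 27, pp. 734--743, 1983.

\bibitem{VT} N. Vlassis and P. S. Thomas, ``An exact distribution-free test for means of nonnegative random variables,'' preprint, 2026.

\end{thebibliography}

\end{document}
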